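# A Bayesian Nonparametric View on Linking Count-Min Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a count-min sketch use independent hash functions, but they summarize the same stream. We ask whether the counters give this away. For a long stream from a Dirichlet process with large concentration $\alpha$, and two rows of widths $J_1$ and $J_2$, there is a sharp threshold. If $\alpha/J_1+\alpha/J_2\le 1$, a test that sees only the counters decides with vanishing error whether the rows share a stream. Above this line no test can do so, however long the stream is. There we find the limiting likelihood ratio and mutual information; for example, two rows of width $J=\alpha$ share half a bit. The proof expresses the $\chi^2$-information between the rows through the spanning-tree weight of a product of random stochastic matrices, and bounds the negative moments of that weight uniformly in the dimension. We also measure the error made by the standard practice of treating the rows as independent.

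## 1 Introduction

The count-min sketch [6] compresses a stream into a few rows of hashed counters. Cai, Mitzenmacher, and Adams [5] gave it a Bayesian interpretation by modeling the stream with a Dirichlet process (DP). Their analysis of one row is exact. To combine rows, they appeal to the independence of the hash functions. In particular, their marginal likelihood [5, Eq. 10] is a product of one Dirichlet-multinomial law per row. Dolera et al. [10] combine rows on the same grounds.

That product is the law of rows computed from *different* streams. Beraha et al. [2] pointed out that rows of one sketch are not independent, and their exact analysis in [3] uses a single row. To our knowledge, neither the size of the dependence nor whether it can be detected has been determined. This suggests a simple question. Given two rows of counters, with no tokens and no hash functions, can we tell whether they came from the same stream? The answer says how accurate the product likelihood is, and whether redrawing a hash function prevents two sketches from being linked.

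We show that the answer depends on the *loads* $\alpha/J_1$ and $\alpha/J_2$. Reliable linking is possible exactly when their limits sum to at most one. Otherwise the rows share a bounded amount of information, which we compute, and which does not depend on the length of the stream.

The closest result we know concerns the *broken sample* problem, in which i.i.d. pairs are observed after their matching has been erased. Bai and Hsing [1] and Jiao et al. [15] found its detection threshold. Our limiting second moment has the same form as theirs, and our test adapts the spectral test of [15]. Their impossibility proofs rest on the hidden matching. Two sketch rows have no matching, since each counter of one row is split among counters of the other. We replace the matching by a random stochastic matrix, and most of our work goes into bounding a determinant of that matrix from below.

We first review the model. We then identify what two rows have in common, give an exact formula for their total dependence, and derive the threshold. Last, we consider more than two rows and work out examples. The longer proofs are in the appendices.

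## 2 The Count-Min Sketch of a Dirichlet Process Stream

Let $x_1,\dots,x_M$ be drawn from a DP random measure with concentration $\alpha$ and a continuous base measure on $\mathcal V$. Row $n$ uses a truly random hash function $h_n:\mathcal V\to[J_n]$ and stores
$$c_{n,j}=\#\{m:h_n(x_m)=j\},\qquad j\in[J_n].$$
The hash functions are independent of each other and of the stream. The load of row $n$ is $\alpha_n:=\alpha/J_n$.

The *histogram* $\pi$ is the multiset of counts of the distinct tokens. It follows the Chinese restaurant process $\mathrm{CRP}(\alpha)$, and the rows are independent given $\pi$. We use two facts from [5, Sec. 3].

1. A row $c_n$ is Dirichlet-multinomial with all parameters $\alpha_n$. Applied to the hash function $(h_1,h_2)$, this shows that $c_1$ and $c_2$ are the margins of a $J_1\times J_2$ Dirichlet-multinomial table with all parameters $\tau:=\alpha/(J_1J_2)$.
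2. Given $c_n$, the tokens in its buckets are partitioned into types by independent $\mathrm{CRP}(\alpha_n)$ processes.

Let $P$ be the law of $(c_1,c_2)$, let $Q$ be the product of its marginals, and let $L=dP/dQ$. Thus $P$ describes one stream and $Q$ describes two independent streams. Unless stated otherwise, limits are taken along any sequence with
$$\alpha\to\infty,\qquad \alpha_n\to\theta_n\in[0,\infty),\qquad \liminf M/\alpha>0. \tag{1}$$
There is no upper bound on $M$. We also allow the second observation to be $\pi$ itself. We call this the *histogram case* and set $\theta_2=0$.

Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. In that case no test separates them with vanishing error. We write $C$ for constants that may change from line to line, and $(\theta)_k$ for the rising factorial.

## 3 Linking Two Rows

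The probability that a $\mathrm{CRP}(\theta)$ seats $k$ customers at a single table is
$$r_k(\theta):=\prod_{i=1}^{k-1}\frac{i}{i+\theta}\sim\Gamma(1+\theta)\,k^{-\theta}.$$
Define $\rho_k:=\sqrt{r_k(\theta_1)r_k(\theta_2)}$. Then $\sum_k\rho_k^2<\infty$ if and only if $\theta_1+\theta_2>1$.

### 3.1 What the Rows Have in Common

Let $p=M/(M+\alpha)$, and define the Meixner polynomials $g_k(c;\theta)$ by
$$\sum_{k\ge0}g_k(c;\theta)z^k=(1+z\sqrt p)^{-\theta}\left(\frac{1+z/\sqrt p}{1+z\sqrt p}\right)^{c}. \tag{2}$$
We summarize row $n$ by the statistics
$$T_{n,k}:=\sqrt{\frac{k\,r_k(\alpha_n)}{\alpha}}\;\sum_{j=1}^{J_n}g_k(c_{n,j};\alpha_n).$$
In the histogram case, we compute $T_{2,k}$ after padding $\pi$ with zeros to a row of width $\lceil\alpha\rceil M^2$.

**Proposition 1.** *Fix $K$. Under $P$, the pairs $(T_{1,k},T_{2,k})$, $2\le k\le K$, converge jointly in law to independent pairs of standard Gaussians with correlations $\rho_k$.*

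The proof is in Appendix A. Under $Q$ the rows have the same marginals and are independent, so the same limit holds with zero correlations.

### 3.2 A Determinant Formula for the Dependence

Proposition 1 does not exclude other forms of dependence. In a long stream, each counter is known to many digits, and a test might exploit near-coincidences between sums of counters. To rule this out we compute the second moment $a_M:=\mathbb E_Q[L^2]$ for a stream of length $M$.

For a square stochastic matrix $\Omega$, let $Y_r(\Omega)$ be the principal minor of $I-\Omega$ that omits the index $r$, and put
$$Z_t(\Omega):=\frac{\det(I-t\Omega)}{1-t},\qquad Z(\Omega):=\lim_{t\to1}Z_t(\Omega)=\sum_rY_r(\Omega).$$
By the matrix-tree theorem, $Y_r(\Omega)$ is the sum, over spanning trees directed toward $r$, of the product of the entries of $\Omega$ on the tree.

Let $D_1$ and $D_2$ be independent matrices of sizes $J_1\times J_2$ and $J_2\times J_1$, with i.i.d. $\mathrm{Dirichlet}(\tau,\dots,\tau)$ rows. For two rows, set $\Omega=D_1D_2$. In the histogram case, set $\Omega=D_0$, where $D_0$ is distributed as $D_1$ with $J_2=J_1$.

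**Lemma 1.** *Fix $\alpha$ and the widths. For $0\le t<1$,*
$$\sum_{M\ge0}a_Mt^M=\mathbb E\left[\frac1{\det(I-t\Omega)}\right]. \tag{3}$$
*Moreover, $a_M$ is nondecreasing in $M$, with limit $\mathbb E[1/Z(\Omega)]$.*

*Proof.* For a stochastic matrix $A$, let $A^{[M]}$ be the kernel on count vectors that moves each of $M$ balls independently according to $A$. Its $(c,c')$ entry is the coefficient of $z^{c'}$ in $(Az)^c$, and $(AB)^{[M]}=A^{[M]}B^{[M]}$. MacMahon's master theorem [17] states that $\sum_Mt^M\operatorname{tr}A^{[M]}=1/\det(I-tA)$ for square $A$.

Given $c_1$, the rows of the table are independent Dirichlet-multinomial vectors. So the kernel from $c_1$ to $c_2$ is $\mathbb ED_1^{[M]}$, and the reverse kernel is $\mathbb ED_2^{[M]}$. Hence
$$a_M=\sum_{c_1,c_2}P(c_2\mid c_1)P(c_1\mid c_2)=\operatorname{tr}\mathcal K_M,\qquad \mathcal K_M:=\mathbb E\,\Omega^{[M]}.$$
In the histogram case, going from a row to $\pi$ and back produces a second row of the same width, so the same formula holds. This proves (3).

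The kernel $\mathcal K_M$ is a conditional expectation composed with its adjoint, so its eigenvalues are nonnegative. It represents the map $f(z)\mapsto\mathbb Ef(\Omega z)$ on homogeneous polynomials of degree $M$. Because $\Omega$ is stochastic, this map commutes with $\sum_j\partial/\partial z_j$, which sends degree $M$ onto degree $M-1$. The spectrum of $\mathcal K_M$ therefore contains that of $\mathcal K_{M-1}$, with multiplicities, and $a_M\ge a_{M-1}$.

By (3), $\lim_Ma_M=\lim_{t\to1}\mathbb E[1/Z_t]$. Expanding $\det((1-t)I+t(I-\Omega))$ in the nonnegative principal minors of $I-\Omega$ gives $Z_t\ge t^{J_1-1}Z$. This inequality and Fatou's lemma show that the limit is $\mathbb E[1/Z]$. $\square$

A single expectation thus controls every stream length. The next result is our main estimate.

**Proposition 2.** *Consider two rows with $\theta_1,\theta_2>0$, or the histogram case with $\theta_1>0$. For every $0<s<\theta_1+\theta_2$,*
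$$\limsup\mathbb E[Z(\Omega)^{-s}]<\infty.$$

When $\theta_1+\theta_2>1$, this makes $1/Z$ uniformly integrable, and we can pass to the limit in (3).

**Proposition 3.** *If $\theta_1+\theta_2>1$, then $\limsup\mathbb E_Q[L^2]\le\prod_{k\ge2}(1-\rho_k^2)^{-1}$.*

These propositions are proved in Appendices B and C.

### 3.3 The Threshold

Let $G_k,G_k'$ be independent standard Gaussians. When $\theta_1+\theta_2>1$, the likelihood ratio of the Gaussian pairs in Proposition 1 is
$$\ell_K:=\prod_{k=2}^K\frac1{\sqrt{1-\rho_k^2}}\exp\left(\frac{2\rho_kG_kG_k'-\rho_k^2(G_k^2+G_k'^2)}{2(1-\rho_k^2)}\right).$$
This is a martingale with $\mathbb E\ell_K^2=\prod_{k=2}^K(1-\rho_k^2)^{-1}$. It converges in $L^2$ to a variable $\ell$ of mean one, which is almost surely positive by Kakutani's theorem on product martingales.

**Theorem 1.** *Assume (1). The following holds for two rows and in the histogram case.*

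*(i) If $\theta_1+\theta_2\le1$, the total variation distance between $P$ and $Q$ tends to one.*

*(ii) If $\theta_1+\theta_2>1$, then $P$ and $Q$ are mutually contiguous, and $L$ converges in law to $\ell$ under $Q$. The second moment and the mutual information satisfy*
$$\mathbb E_Q[L^2]\to\prod_{k\ge2}\frac1{1-r_k(\theta_1)r_k(\theta_2)},\qquad \mathrm{KL}(P\,\|\,Q)\to-\frac12\sum_{k\ge2}\log\bigl(1-r_k(\theta_1)r_k(\theta_2)\bigr).$$

*Proof.* (i) Let $A=\sum_{k=2}^K\rho_k^2$, and declare the observations linked when
$$\sum_{k=2}^K\rho_kT_{1,k}T_{2,k}>A/2.$$
Under $Q$, the limit law of this statistic has mean $0$ and variance $A$. Under $P$, it has mean $A$ and variance $\sum_{k=2}^K\rho_k^2(1+\rho_k^2)\le2A$. By Chebyshev's inequality, the two error probabilities sum to at most $12/A+o(1)$. Finally, $A\to\infty$ as $K\to\infty$.

(ii) We match second moments, as in small subgraph conditioning [14]. Let $f=\min(\ell_K,b)$, a bounded continuous function of finitely many Gaussians. Let $f(T)$ be its value at our statistics. Expanding the square,
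$$\mathbb E_Q(L-f(T))^2=\mathbb E_QL^2-2\,\mathbb E_Pf(T)+\mathbb E_Qf(T)^2.$$
By Proposition 1, $\mathbb E_Pf(T)\to\mathbb E[\ell f]$ and $\mathbb E_Qf(T)^2\to\mathbb Ef^2$. Proposition 3 then gives
$$\limsup\mathbb E_Q(L-f(T))^2\le\mathbb E(\ell-f)^2. \tag{4}$$
The right side can be made arbitrarily small by choosing $K$ and then $b$. Hence $L$ converges to $\ell$ in law, together with its second moment. Mutual contiguity follows from Le Cam's first lemma, since $\ell>0$ and $\mathbb E\ell=1$. The second moment bound makes $L\log L$ uniformly integrable. Its mean therefore tends to $\mathbb E[\ell\log\ell]=-\frac12\sum_{k\ge2}\log(1-\rho_k^2)$. $\square$

### 3.4 Discussion

**Two thresholds.** For rows of equal width $J$, reliable linking is possible exactly when $\alpha/J$ tends to at most $1/2$. An observer who knows all the true counts can recognize their sketch exactly when it tends to at most $1$. The second boundary also appears in [5], where the one-row posterior has its mode at the counter value when $\alpha<J$. Between the two boundaries, each row can be reliably matched to its stream's histogram, but two rows cannot be reliably matched to each other.

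**Optimal tests.** Above the threshold, the smallest sum of error probabilities tends to $1-\frac12\mathbb E|\ell-1|$, which lies strictly between zero and one. By (4), finitely many power sums of the counters come arbitrarily close to this value. Searching for coincidences among subset sums gains nothing more in the limit.

**Rehashing as a Markov chain.** For equal widths, the kernel from one row to another is the twisted Burnside process of Diaconis and Zhong [9], projected to counts. They diagonalize it for $J=2$, and Feng and Paguyo [12] study the mixing of the twisted chain. Chains driven by random stochastic matrices, as in Lemma 1, are studied by Crane and Lalley [8]. In this language, Theorem 1 gives the limiting sum of the squared eigenvalues for large $J$ and $M$.

## 4 Sketches with More Rows

We return to the marginal likelihood of [5]. Let $P_N$ be the true law of a sketch with $N$ rows of width $J$, and let $Q_N$ be the product law in [5, Eq. 10].

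**Theorem 2.** *Fix $N\ge2$, and assume (1) with $\alpha/J\to\theta$. If $\theta\le1/2$, the total variation distance between $P_N$ and $Q_N$ tends to one. If $\theta>1$, the two laws are mutually contiguous, and*
$$\mathrm{KL}(P_N\,\|\,Q_N)\to-\frac12\sum_{k\ge2}\Bigl[\log\bigl(1+(N-1)r_k(\theta)\bigr)+(N-1)\log\bigl(1-r_k(\theta)\bigr)\Bigr].$$

The proof is in Appendix D. For $\theta>1$, the product formula is thus correct up to a random factor of order one, although it describes $NJ$ counters. For $N=2$, Theorem 1 extends this to all $\theta>1/2$. We do not settle the range $1/2<\theta\le1$ when $N\ge3$.

## 5 Examples

Since $r_k(1)=1/k$ and $r_k(2)=2/(k(k+1))$, some of the products in Theorem 1 telescope:
$$\prod_{k\ge2}\left(1-\frac1{k^2}\right)=\frac12,\qquad\prod_{k\ge2}\left(1-\frac2{k(k+1)}\right)=\frac13.$$
This gives the following exact limits.

| Observations | Load $\alpha/J$ | $\mathbb E_Q[L^2]$ | Mutual information |
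|---|---|---|---|
| Two rows | $1/2$ | $\infty$ | $\infty$ |
| Two rows | $1$ | $2$ | $\frac12$ bit |
| Row and histogram | $1$ | $\infty$ | $\infty$ |
| Row and histogram | $2$ | $3$ | $\frac12\log_23$ bits |

The DP simulations of [5, App. G] use $\alpha=3000$ and $J\in\{4000,4800,5600\}$. All three loads lie between the two thresholds. Our results give no rates, so they do not say how close the limits are at these sizes.

## 6 Conclusions and Future Work

We have determined when two rows of a count-min sketch reveal that they share a Dirichlet process stream, and how much information they share when they do not. The main remaining case is $N\ge3$ with load in $(1/2,1]$, where we conjecture that contiguity and the formula of Theorem 2 still hold. It would also be useful to know how fast the information grows below the threshold, and whether the stable beta process sketch of [5] has a threshold of its own.

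## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 2005.

[2] M. Beraha, S. Favaro, and M. Sesia. A smoothed-Bayesian approach to frequency recovery from sketched data. arXiv:2309.15408.

[3] M. Beraha, S. Favaro, and M. Sesia. Random measure priors in Bayesian recovery from sketches. arXiv:2303.15029.

[4] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields*, 2022.

[5] D. Cai, M. Mitzenmacher, and R. P. Adams. A Bayesian nonparametric view on count-min sketch. *NeurIPS*, 2018.

[6] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

[7] S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. *Electronic Journal of Probability*, 2023.

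[8] H. Crane and S. P. Lalley. Convergence rates of Markov chains on spaces of partitions. *Electronic Journal of Probability*, 2013.

[9] P. Diaconis and C. Zhong. Hahn polynomials and the Burnside process. arXiv:2012.13829.

[10] E. Dolera, S. Favaro, and S. Peluchetti. Learning-augmented count-min sketches via Bayesian nonparametrics. *Journal of Machine Learning Research*, 2023.

[11] G. K. Eagleson. Polynomial expansions of bivariate distributions. *Annals of Mathematical Statistics*, 1964.

[12] I. Z. Feng and J. E. Paguyo. Analysis of a twisted Bose-Einstein Markov chain with applications to sampling Catalan structures. arXiv:2605.16244.

[13] L. Tournier. Integrability of exit times and ballisticity for random walks in Dirichlet environment. *Electronic Journal of Probability*, 2009.

[14] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 1995.

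[15] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[16] V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 1959.

[17] P. A. MacMahon. *Combinatory Analysis*, Vol. 1. Cambridge University Press, 1915.

---

# Supplementary Material

## A Gaussian limits

We prove Proposition 1. A row of width $\lceil\alpha\rceil M^2$ has no collisions with probability tending to one, and is then a permutation of the padded histogram. So it suffices to treat two rows.

**A random stream length.** Keep $p=M/(M+\alpha)$, which is bounded away from zero by (1). Let $\mathrm{NB}(\theta)$ be the law with generating function $((1-p)/(1-pz))^\theta$. Replace the stream length by an independent $M'\sim\mathrm{NB}(\alpha)$, which has mean $M$. The cells of the table are then i.i.d. $\mathrm{NB}(\tau)$.

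Write $\Phi_\theta(z,c)$ for the right side of (2). For $c\sim\mathrm{NB}(\theta)$, substitution in the generating function gives
$$\mathbb E\,\Phi_\theta(z,c)=1,\qquad\mathbb E[\Phi_\theta(z,c)\Phi_\theta(z',c)]=(1-zz')^{-\theta}.$$
The function $\Phi$ is multiplicative in $(\theta,c)$, and $c_{1,i}$ and $c_{2,j}$ share exactly one cell. So, as in Eagleson [11],
$$\mathbb E[\Phi_{\alpha_1}(z,c_{1,i})\Phi_{\alpha_2}(z',c_{2,j})]=(1-zz')^{-\tau}.$$
Compare coefficients, using $(\theta)_k/k!=\theta/(k\,r_k(\theta))$. For $k\ge1$, the $T_{n,k}$ are centered with unit variance, different degrees are uncorrelated, and
$$\mathbb E[T_{1,k}T_{2,k}]=\frac{\sqrt{r_k(\alpha_1)r_k(\alpha_2)}}{r_k(\tau)}\to\rho_k,$$
because $\tau=\alpha_1\alpha_2/\alpha\to0$.

**Higher cumulants.** The ratio in (2) equals $1+(1-p)z/(\sqrt p+pz)$. Hence $g_k$ is a polynomial of degree $k$ in $\hat c:=(1-p)c$, with bounded coefficients. The $l$th cumulant of a scaled cell is $\tau(1-p)^l\sum_{i\ge1}i^{l-1}p^i\le(l-1)!\,\tau$.

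For a set $S$ of counters, let $n(s)$ be the row of $s\in S$, and put
$$\omega(S):=\alpha\prod_{s\in S}\frac1{J_{n(s)}}=\alpha^{1-|S|}\prod_{s\in S}\alpha_{n(s)}.$$
Consider a joint cumulant of scaled counters whose set of distinct members is $S$. Only cells common to all of them contribute, so it is $O(\omega(S))$.

The same bound holds for powers of scaled counters. Indeed, by the Leonov–Shiryaev formula [16], a joint cumulant of products is a sum of products of cumulants, taken over the partitions of the factors that connect all the products. The sets $S_1,S_2,\dots$ of counters in the blocks form a connected cover of $S$, so $\sum_i(|S_i|-1)\ge|S|-1$. Since the loads are bounded, $\prod_i\omega(S_i)=O(\omega(S))$.

Summing over all choices of counters gives $O(\alpha)$. Thus a joint cumulant of order $l\ge3$ of the $T_{n,k}$ is $O(\alpha^{1-l/2})$. The Gaussian limit follows for the random length, jointly for $1\le k\le K$.

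**Returning to length $M$.** Both $T_{1,1}$ and $T_{2,1}$ equal $(1-p)(M'-M)/\sqrt{\alpha p}$. Condition on $|T_{1,1}|\le\epsilon$. This event has positive limiting probability, depends only on $M'$, and leaves the limit of the statistics with $k\ge2$ unchanged. On it, $|M'-M|/M\le C\epsilon/\sqrt\alpha$.

Compare the sketches of the first $M$ and the first $M'$ tokens, and let $\hat c_{n,j}$ refer to the longer one. By exchangeability, given that sketch, the extra tokens account in expectation for a fraction $|M'-M|/\max(M,M')$ of each counter. The mean value theorem therefore bounds the expected absolute change in $T_{n,k}$ by
$$\frac{C\epsilon}{\alpha}\sum_j\mathbb E\bigl[\hat c_{n,j}(1+\hat c_{n,j})^{k-1}\bigr].$$
At length $m$, the $l$th factorial moment of a counter is at most $(\alpha_n)_l(m/\alpha)^l$. Here $(1-p)m/\alpha$ is bounded, so each summand is $O(\alpha_n)$, and the expected change is at most $C\epsilon$. Letting $\epsilon\to0$ finishes the proof. $\square$

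## B Negative moments of the spanning-tree weight

On a fixed graph, integrability in a Dirichlet environment was studied by Tournier [13]. Here we need bounds that do not grow with the graph. We first separate the two layers $D_1$ and $D_2$, and then perform Gaussian elimination in a random order.

### B.1 Separating the layers

Fix $0<\sigma<\beta_0\le\beta_1$, let $\beta\in[\beta_0,\beta_1]$, and let $u$ be uniform on $[J']$. Call two $J\times J'$ matrices $D,D'$ *twins* if their pairs of corresponding rows are i.i.d. copies of
$$\bigl(W\delta_U+(1-W)\Delta,\;\;W'\delta_U+(1-W')\Delta'\bigr). \tag{B.1}$$
Here $U\sim u$, $W,W'\sim\mathrm{Beta}(1,\beta)$, and $\Delta,\Delta'\sim\mathrm{Dirichlet}(\beta u)$ are independent. The two vectors are independent posterior draws of a $\mathrm{Dirichlet}(\beta u)$ vector given one observation $U$. In particular, each is marginally $\mathrm{Dirichlet}(\beta u)$.

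**Lemma B.1.** *Let $D,D'$ be twins, with $J/J'$ bounded. Let $F$ be an independent $J'\times J$ matrix whose rows are i.i.d. uniform standard basis vectors, or let $J'=J$ and $F=I$. Then*
$$\mathbb E\bigl[(Z(DF)Z(D'F))^{-\sigma}\bigr]\le C,$$
*where $C$ depends only on $\sigma,\beta_0,\beta_1$, and the bound on $J/J'$.*

*Proof of Proposition 2 from Lemma B.1.* Write $s=\sigma_1+\sigma_2$ with $0<\sigma_n<\theta_n$. Form $F_n$ by independently replacing each row of $D_n$ with a basis vector sampled from that row. The function $Z$ is affine in each row, and $Z(AB)=Z(BA)$. Therefore
$$Z(D_1D_2)=\mathbb E[Z(D_1F_2)\mid D_1,D_2]=\mathbb E[Z(D_2F_1)\mid D_1,D_2].$$
Put $X_1=Z(D_1F_2)^{-\sigma_1}$ and $X_2=Z(D_2F_1)^{-\sigma_2}$. These are independent given $(D_1,D_2)$, so Jensen's inequality gives $\mathbb EZ(D_1D_2)^{-s}\le\mathbb E[X_1X_2]$. They are also independent given $(F_1,F_2)$, so by Cauchy–Schwarz,
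$$\mathbb E[X_1X_2]\le\prod_{n=1}^2\Bigl(\mathbb E\bigl[\mathbb E[X_n\mid F_1,F_2]^2\bigr]\Bigr)^{1/2}.$$
Write each square using two conditionally independent copies of $D_n$ given $F_n$. These copies are twins with $\beta=\alpha_n$, so Lemma B.1 bounds both factors. In the histogram case, sample $F_0$ from $D_0$. Then $(\mathbb EZ(D_0)^{-s})^2\le\mathbb E[\mathbb E[Z(D_0)^{-s}\mid F_0]^2]$, and the lemma applies with $F=I$. $\square$

The rest of this appendix proves Lemma B.1.

### B.2 Eliminating one site

Call the elements of $[J]$ *sites*. A *configuration* consists of a set $B$ of $m$ sites and probability vectors $\nu_1,\dots,\nu_{J'}$ on $B$. It defines a stochastic matrix $\Omega_B$ whose row $b\in B$ is $\sum_jD_{bj}\nu_j$. Initially $B=[J]$ and the $\nu_j$ are the rows of $F$, so that $\Omega_B=DF$. Define
$$q(b)=\frac1{J'}\sum_j\nu_j(b),\qquad v(b)=\frac1{J'}\sum_j\nu_j(b)^2,\qquad\mu=\max_bq(b),\qquad V=\sum_bv(b).$$
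Then $q(b)^2\le v(b)\le q(b)$ and $\mu^2\le V\le1$.

To *eliminate* a site $i$ with $q(i)<1$, reveal row $i$ of $D$ and put $y=\sum_jD_{ij}\nu_j$ and $x=y(i)$. Almost surely $x<1$. Remove $i$ from $B$, and replace each $\nu_j$ by
$$\nu_j^+(b)=\nu_j(b)+\nu_j(i)\frac{y(b)}{1-x}=\nu_j(b)+\nu_j(i)y(b)+\nu_j(i)\frac{x\,y(b)}{1-x},\qquad b\ne i. \tag{B.2}$$
The last term has total mass $\nu_j(i)x$. The new matrix $I-\Omega_{B\setminus i}$ is a Schur complement of $I-\Omega_B$, so
$$Y_r(\Omega_B)=(1-x)\,Y_r(\Omega_{B\setminus i}),\qquad r\ne i. \tag{B.3}$$
We eliminate the same sites for $D'$, and mark its quantities with primes. The rows at the remaining sites stay independent of everything revealed.

We use two properties of $y$. First, the Dirichlet moment formulas give
$$\mathbb Ey(b)=q(b),\qquad\mathbb Ey(b)^2=\frac{\beta q(b)^2+v(b)}{1+\beta}\le v(b). \tag{B.4}$$
Second, for nonnegative convex $f$,
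$$\mathbb Ef(y)\le\mathbb Ef(\xi),\qquad\xi\sim\mathrm{Dirichlet}(\beta q). \tag{B.5}$$
To see this, take a Dirichlet array with parameters $\beta\nu_j(b)/J'$. Its row sums are distributed as row $i$ of $D$, and its column sums as $\xi$. The conditional mean of the column sums given the row sums is $y$, so Jensen's inequality applies.

**Lemma B.2.** *Let $0<\epsilon\le1/2$ satisfy $\beta_0(1-\epsilon)>\sigma$. If $q(i),q'(i)\le\epsilon$, then*
$$\mathbb E\bigl[((1-x)(1-x'))^{-\sigma}\bigr]\le1+\sigma(q(i)+q'(i))+C(v(i)+v'(i)).$$

*Proof.* Write $a=q(i)$, $v=v(i)$, and $\phi_j=\nu_j(i)$. By (B.5), $\mathbb E(1-x)^{-\sigma}$ is at most the moment of order $-\sigma$ of $\mathrm{Beta}(\beta(1-a),\beta a)$, which is bounded.

Weighting the law of row $i$ by $D_{ij}D_{il}$ turns it into $\mathrm{Dirichlet}(\beta u+\delta_j+\delta_l)$. Such a vector can be coupled to dominate $\zeta\Delta$ entrywise, where $\zeta\sim\mathrm{Beta}(\beta,2)$ and $\Delta\sim\mathrm{Dirichlet}(\beta u)$ are independent. Since $1-x=\sum_jD_{ij}(1-\phi_j)$, expanding $x^2$ gives
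$$\mathbb E[x^2(1-x)^{-\sigma}]\le\mathbb E[x^2]\;\mathbb E[\zeta^{-\sigma}]\;\mathbb E[(1-x)^{-\sigma}]\le Cv.$$
On $[0,1)$ we have $(1-x)^{-\sigma}\le1+\sigma x+Cx^2(1-x)^{-\sigma}$. Hence
$$\mathbb E(1-x)^{-\sigma}\le1+\sigma a+Cv.$$

Now use (B.1), and let $\psi=\mathbb E[(1-x)^{-\sigma}\mid U]$. We have $1-x\ge(1-W\phi_U)(1-\Delta\cdot\phi)$, and $\Delta\cdot\phi$ has the law of $x$. By convexity, $\mathbb E(1-Wz)^{-\sigma}\le1+Cz$ for $z\in[0,1]$. Thus $0\le\psi-1\le C(\phi_U+a)$, and $\mathbb E(\psi-1)^2\le Cv$. It follows that $\mathbb E\psi^2\le1+2\sigma a+Cv$. Given $U$, the variables $x$ and $x'$ are independent. The expectation in the lemma is therefore $\mathbb E[\psi\psi']\le(\mathbb E\psi^2+\mathbb E\psi'^2)/2$. $\square$

**Lemma B.3.** *For any two configurations on the same $m$ sites,*
$$\mathbb E\bigl[(Z(\Omega_B)Z(\Omega_B'))^{-\sigma}\bigr]\le Cm^C.$$

*Proof.* While $m>2/\epsilon$, eliminate a site with $q(i)+q'(i)\le2/m$. By (B.3), $Z(\Omega_B)\ge(1-x)Z(\Omega_{B\setminus i})$. By Lemma B.2, the step costs a factor of at most $1+C/m$. These factors multiply to at most $m^C$, so it remains to treat $m\le2/\epsilon$.

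Keeping only the trees in which every site points directly to the root,
$$Z(\Omega_B)\ge\max_r\prod_b\Omega_B(b,r)\ge\prod_b\prod_{r:\,q(r)>0}\Omega_B(b,r)^{q(r)}.$$
In each row, drop the terms $W\delta_U$ and $W'\delta_U$ from (B.1). This lowers the bounds and makes all $2m$ rows independent. The function $y\mapsto\prod_ry(r)^{-\sigma q(r)}$ is convex. So by (B.5), each row contributes a factor of at most
$$\mathbb E(1-W)^{-\sigma}\;\mathbb E\prod_r\xi_r^{-\sigma q(r)}=\frac{\beta}{\beta-\sigma}\cdot\frac{\Gamma(\beta)}{\Gamma(\beta-\sigma)}\prod_{r:\,q(r)>0}\frac{\Gamma((\beta-\sigma)q(r))}{\Gamma(\beta q(r))}.$$
This is bounded, because $m$ is bounded and $\Gamma((\beta-\sigma)z)/\Gamma(\beta z)$ is bounded for $0<z\le1$. $\square$

### B.3 Eliminating in random order

Choose $\tilde\sigma\in(\sigma,\beta_0)$ and $0<\epsilon\le1/2$ with $\beta_0(1-\epsilon)>\tilde\sigma$. Eliminate the sites in an independent, uniformly random order. Index time by the number $m$ of remaining sites, so that it runs downward from $J$. Stop at the first value $m=m_*$ at which
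$$\max(\mu_m,\mu_m')>\epsilon m^{-1/2}.$$
Since $\mu_m\ge1/m$, the process does stop, and every step has $m\ge4$. Put
$$\kappa=\frac{\beta_0}{2+2\beta_0},\qquad w_m=\min(m,J/m)^{\kappa/4},\qquad A=\sum_{m>m_*}\frac{w_mV_m}{m}.$$
Note that $1\le w_m\le m^{1/8}$. We write $\mathbb E_m$ for expectation over the next step given the history, when $m>m_*$.

**Lemma B.4.** *For every $\lambda>0$, $\mathbb Ee^{\lambda A}\le C_\lambda$, and likewise for $A'$.*

*Proof.* All coordinates in (B.2) are at most one, so its last term adds at most $2\nu_j(i)x$ to the squared Euclidean norm. Hence
$$\|\nu_j^+\|^2\le\|\nu_j\|^2-\nu_j(i)^2(1-\|y\|^2)+2\nu_j(i)\langle\nu_j,y\rangle+2\nu_j(i)x.$$
Fix $i$. By (B.4) and $\mu\le1/2$, the mean of $\|y\|^2$ is at most $1-\kappa$. The means of $\langle\nu_j,y\rangle$ and $x$ are at most $\mu$. Also $|V_{m-1}-V_m|\le2q(i)$. Averaging over $j$ and $i$,
$$\mathbb E_m[V_{m-1}-V_m]\le\frac{-\kappa V_m+4\mu}{m},\qquad\mathbb E_m(V_{m-1}-V_m)^2\le\frac{4\mu}m.$$
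Before stopping, $\mu\le m^{-1/2}$, so $w_{m-1}|V_{m-1}-V_m|\le2$. Moreover, $w_{m-1}\le(1+\frac{\kappa}{2m})w_m$. Using $e^z\le1+z+C_\lambda z^2$ for $|z|\le2\lambda$, we obtain
$$\mathbb E_m\exp(\lambda w_{m-1}V_{m-1})\le\exp\Bigl(\lambda w_mV_m-\frac{\lambda\kappa}2\,\frac{w_mV_m}m+C_\lambda m^{-5/4}\Bigr).$$
The errors $m^{-5/4}$ are summable and $w_JV_J\le1$. Optional stopping gives $\mathbb Ee^{\lambda\kappa A/2}\le C_\lambda$, and $\lambda$ is arbitrary. $\square$

**Lemma B.5.** *For every $\lambda>0$, $\mathbb E[m_*^\lambda]\le C_\lambda$.*

*Proof.* Fix an integer $d\ge3$, on which the constants may depend. Let $H=\sum_bq(b)^d$ and $a=q(i)$. After a step, every coordinate of $q$ is at most $2\mu$. Averaging (B.2) over $j$ and expanding gives
$$H^+\le H-a^d+\sum_{l=1}^d\binom dla^l\sum_bq(b)^{d-l}y(b)^l+d(2\mu)^{d-1}ax.$$
The term $-a^d$ and the term $l=1$ have total mean $(d-1)H/m$.

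For $l\ge2$, (B.4) gives $\mathbb Ey(b)^l\le v(b)$. Hölder's inequality and $v\le q$ give
$$\sum_iq(i)^l\le H^{\frac{l-1}{d-1}},\qquad\sum_bq(b)^{d-l}v(b)\le H^{\frac{d-l}{d-1}}V^{\frac{l-1}{d-1}}.$$
So these terms have total mean at most $CHV^{1/(d-1)}/m$.

Since $\mu^d\le H\le\mu^{d-1}$, the last term has mean at most
$$\frac Cm\,\mu^{d-1}\sum_iq(i)^2\le\frac Cm\,H^{\frac{d-1}d+\frac1{d-1}}=\frac Cm\,H^{1+\frac1{d(d-1)}}\le\frac Cm\,H\mu^{1/d}.$$
Put $\gamma=1/(2d)$, and recall that $\mu^2\le V\le1$. Combining these estimates,
$$\mathbb E_m[(m-1)^{d-1}H_{m-1}]\le m^{d-1}H_m\exp(CV_m^\gamma/m).$$

Considering separately $V_m\ge1/w_m$ and $V_m<1/w_m$ shows that $V_m^\gamma\le w_mV_m+w_m^{-\gamma}$. The sum $\sum_{m\le J}w_m^{-\gamma}/m$ is bounded uniformly in $J$. Initially, $\mathbb E[J^{d-1}H_J]=\mathbb E(Jq(1))^d\le C$, because either $q$ is uniform or $J'q(1)\sim\mathrm{Binomial}(J',1/J)$ with $J/J'$ bounded. Optional stopping therefore gives
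$$\mathbb E\bigl[m_*^{d-1}H_{m_*}e^{-CA}\bigr]\le C.$$
By Cauchy–Schwarz and Lemma B.4, $\mathbb E[(m_*^{d-1}H_{m_*})^{1/2}]\le C$. The same holds for $H'$. At the stopping time, one of $H$ and $H'$ exceeds $\epsilon^dm_*^{-d/2}$. Thus $\mathbb E[m_*^{(d-2)/4}]\le C$, and $d$ is arbitrary. $\square$

*Proof of Lemma B.1.* Let $R_m=(J/m)\prod(1-x)$, where the product runs over the steps taken so far. By (B.3),
$$R_mZ(\Omega_B)=\frac Jm\sum_{r\in B}Y_r(DF).$$
Given $(D,D',F)$, the right side is a martingale under uniform deletion of sites, and $m_*$ is a stopping time. So $Z(DF)$ is the conditional mean of its stopped value, and the same holds for $D'$. The function $(z,z')\mapsto(zz')^{-\sigma}$ is convex. Jensen's inequality, followed by Lemma B.3 for the unrevealed rows, gives
$$\mathbb E\bigl[(Z(DF)Z(D'F))^{-\sigma}\bigr]\le C\,\mathbb E\bigl[(R_{m_*}R'_{m_*})^{-\sigma}m_*^C\bigr]. \tag{B.6}$$

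Apply Lemma B.2 with exponent $\tilde\sigma$, and average over the eliminated site:
$$\mathbb E_m\left(\frac{R_{m-1}R'_{m-1}}{R_mR'_m}\right)^{-\tilde\sigma}\le\Bigl(1-\frac1m\Bigr)^{2\tilde\sigma}\Bigl(1+\frac{2\tilde\sigma+C(V_m+V_m')}m\Bigr)\le\exp\frac{C(V_m+V'_m)}m.$$
Hence $\mathbb E[(R_{m_*}R'_{m_*})^{-\tilde\sigma}e^{-C(A+A')}]\le1$. By Hölder's inequality, the right side of (B.6) is at most
$$C\,\bigl(\mathbb E[e^{C(A+A')}m_*^C]\bigr)^{1-\sigma/\tilde\sigma}.$$
This is bounded by Lemmas B.4 and B.5. $\square$

## C The limiting second moment

We prove Proposition 3. Suppose one of two rows has limiting load zero, say $\theta_2=0$. Given $\pi$, the row $c_2$ is independent of $c_1$, so by Jensen's inequality its second moment is at most that of the histogram case. The values $\rho_k$ are the same in both cases. We may therefore assume the setting of Proposition 2. By Lemma 1, it suffices to bound $\mathbb E[1/Z]$.

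**Fixed $t<1$.** First hold $M$ fixed. The kernel $\mathcal K_M$ depends on its starting vector only through the sorted counts. Its trace thus equals the trace of the induced kernel on integer partitions of $M$. In particular, $a_M$ is at most the number of these partitions.

As the widths grow, rehashing merges no two types with probability tending to one. By the second fact in Section 2, rehashing row $n$ converges to splitting each part by an independent $\mathrm{CRP}(\theta_n)$. This kernel is triangular in the refinement order. Its diagonal entry at a partition $(k_1,k_2,\dots)$ is $\prod_ir_{k_i}(\theta_n)$. In both cases, $a_M$ therefore tends to the sum of $\prod_i\rho_{k_i}^2$ over partitions of $M$. Dominated convergence in (3), with $\rho_1=1$, gives
$$\mathbb E[1/Z_t]\to\prod_{k\ge2}(1-t^k\rho_k^2)^{-1}\le\prod_{k\ge2}(1-\rho_k^2)^{-1}. \tag{C.1}$$

**Continuity at $t=1$.** We use orthogonality of minors, as in [4, 7]. Let $A_n=D_n-\mathbb ED_n$. Then $A_1A_2=D_1D_2-\mathbf 1w^{\mathsf T}$ for a probability vector $w$. This perturbation replaces one eigenvalue $1$ by $0$ and preserves the others, so $Z_t=\det(I-tA_1A_2)$. By the Cauchy–Binet formula, the coefficient of $(-t)^k$ is
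$$e_k=\sum_{|S|=|S'|=k}\det A_1[S,S']\,\det A_2[S',S].$$
The rows of $A_1$ and $A_2$ are independent and centered, so distinct summands are orthogonal.

A $k\times k$ matrix with i.i.d. centered rows of covariance $\Sigma$ has mean squared determinant $k!\det\Sigma$. The rows of $A_1$ have covariance at most $I/(J_2(1+\alpha_1))$, and those of $A_2$ at most $I/J_1$. Thus $\mathbb Ee_k^2\le(1+\alpha_1)^{-k}$. In the histogram case, $e_k=\sum_S\det A_0[S,S]$ obeys the same bound. Summing over $k$,
$$\mathbb E|Z_t-Z|\le C(1-t). \tag{C.2}$$

**Conclusion.** Choose $1<s<\theta_1+\theta_2$. The function $z\mapsto\min(1/z,b)$ is $b^2$-Lipschitz on $[0,\infty)$. By (C.2) and Proposition 2,
$$\mathbb E[1/Z]\le\mathbb E\min(1/Z,b)+b^{1-s}\,\mathbb EZ^{-s}\le\mathbb E[1/Z_t]+Cb^2(1-t)+Cb^{1-s}.$$
Take the limit superior using (C.1), then let $t\to1$, and finally let $b\to\infty$. $\square$

## D More than two rows

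We prove Theorem 2. For $\theta\le1/2$, apply Theorem 1(i) to the first two rows.

Let $\theta>1$, and let $L(\pi,c)$ be the likelihood ratio in the histogram case, where $\rho_k^2=r_k(\theta)$. Take $\pi,c_1,\dots,c_N$ independent, with their marginal laws. Because the rows of a true sketch are independent given its histogram,
$$L_N:=\frac{dP_N}{dQ_N}=\mathbb E_\pi\prod_{n=1}^NL(\pi,c_n).$$

Choose $f=\min(\ell_K,b)$ with $\|\ell-f\|_2\le\delta$, and let $f_n$ be its value at the statistics of $(\pi,c_n)$. Replace the factors one at a time. Since $\mathbb E[L(\pi,c_n)\mid\pi]=1$,
$$\mathbb E\Bigl|\prod_nL(\pi,c_n)-\prod_nf_n\Bigr|\le\|L(\pi,c_1)-f_1\|_2\sum_{l=0}^{N-1}\bigl\|\mathbb E[f_1\mid\pi]^l\bigr\|_2.$$
By Proposition 1, the moments of $\mathbb E[f_1\mid\pi]$ converge to their Gaussian values. These are at most one, because $0\le f\le\ell_K$. By (4), the right side is thus at most $N\delta+o(1)$. The same bound holds in the Gaussian model.

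Since $f$ is bounded and continuous, $\mathbb E_\pi\prod_nf_n$ converges in law to its Gaussian counterpart. Letting $\delta\to0$ shows that $L_N$ converges in law to
$$\mathbb E_G\prod_{n=1}^N\ell(G,G^{(n)}),$$
where $G,G^{(1)},\dots,G^{(N)}$ are independent standard Gaussian sequences. This limit is positive and has mean one, which gives mutual contiguity. It is the likelihood ratio of independent Gaussian $N$-vectors, one for each $k\ge2$, with unit variances and all correlations $r_k(\theta)$. Their total Kullback–Leibler divergence from the standard Gaussian law is the sum in Theorem 2.

It remains to check that $L_N\log L_N$ is uniformly integrable. The function $\varphi(x)=x\log^2(1+x)$ is convex. Also $\log(1+\prod_nx_n)\le\sum_n\log(1+x_n)$ and $\log^2(1+x)\le x$. Jensen's inequality therefore gives
$$\mathbb E\varphi(L_N)\le\mathbb E\varphi\Bigl(\prod_nL(\pi,c_n)\Bigr)\le N^2\,\mathbb E[L(\pi,c_1)^2],$$
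which is bounded by Proposition 3. $\square$
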